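# Learning Global Stackelberg Equilibria from a Mean-Based Agent in Random and Semi-Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal with $m$ actions plays repeatedly against a mean-based learner with $n$ actions and unknown utilities. Brown, Schneider and Vodrahalli showed that finding a Stackelberg strategy can take exponentially many rounds, which led Ananthakrishnan, Dagan and Yang to study local equilibria. We show that the global problem is tractable in random games. Suppose that the agent's payoffs are independent Gaussians, that its mean-based error decays polynomially, and that $\min(m,n)\ge\log^{20}\max(m,n)$. Then, for any fixed utility of the principal, an $\varepsilon$-optimal *global* Stackelberg strategy can be learned with high probability in $\mathrm{poly}(m,n,1/\varepsilon)\cdot\exp(\tilde O(n/m))$ rounds. This is polynomial for square games, and the exponent $n/m$ is optimal up to powers of $\log(n/m)$. Under the same conditions on the learner and the sizes, an *arbitrary* game becomes learnable in polynomially many rounds once the principal has $\Theta(n\log n)$ extra actions with unknown Gaussian payoffs. In contrast, the worst case requires doubly exponentially many rounds, and constant Gaussian noise still leaves a lower bound of $\exp(\tilde\Omega(n))$.

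## 1 Introduction

A principal who knows her opponent's utilities can compute an optimal commitment by linear programming. Otherwise she has to infer them from play. This is difficult when the opponent, called the *agent*, is a *mean-based* learner such as Fictitious Play or Multiplicative Weights. Such an agent responds to the average of all her past strategies. Moving that average a constant distance multiplies the elapsed time by a constant, so in $T$ rounds she can inspect only $O(\log T)$ well-separated strategies.

Brown et al. [4] turned this observation into an exponential lower bound. Ananthakrishnan, Dagan and Yang [1] asked what can still be learned. They proposed local search, analyzed it under Gaussian perturbations of the agent's utilities, and gave a bound exponential in $1/(\varepsilon\delta)$ for finding an $(\varepsilon,\delta)$-*local* Stackelberg equilibrium.

This leaves a basic question open. Does the agent's long memory put the global optimum out of reach in typical games, or only in specially constructed ones? Even in a random $n\times n$ game, the optimum may lie in any of $n$ best-response polytopes, while a polynomial horizon allows a path of length only $O(\log n)$. We show that such a path suffices.

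### 1.1 Our contribution

Let $N=\max(m,n)$. Our upper bounds hold with probability $1-o(1)$ against every mean-based agent with polynomially decaying error, under a mild condition on the sizes (Assumption 2.4). Our lower bounds hold against Fictitious Play.

1. **Random games.** If the agent's payoffs are i.i.d. Gaussian and independent of the principal's, then $(N/\varepsilon)^{O(1)}\exp(\tilde O(n/m))$ rounds suffice (Theorem 3.1), and $m^{-1}\exp(\tilde\Omega(n/m))$ are necessary (Theorem 4.1). The threshold for polynomial learnability is therefore $n=m(\log m)^{1\pm o(1)}$.
2. **Arbitrary games with random extra actions.** Give the principal $Cn\log n$ designated extra actions on which the agent's payoffs are unknown independent Gaussians. In $(N/\varepsilon)^{O(1)}$ rounds she then recovers the agent's *entire* matrix, up to scale and row shifts (Theorem 3.2). The original game may be degenerate and may have exponentially small polytopes.
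3. **Worst-case and smoothed games.** The worst case is at least doubly exponential (Theorem 4.2). Under Gaussian noise of variance $\sigma^2$, for $\sigma^2$ between polylogarithmic and $m$, the logarithm of the round complexity is $1+n/\sigma^2$ up to powers of $\log N$. The lower bound also holds for constant $\sigma$ (Section 5).

For games with $\Theta(n)$ original actions per player and constant $\varepsilon$, the picture is as follows.

| Agent's utilities | Rounds |
|---|---|
| Worst case | at least $2^{2^{\Omega(n)}}$ |
| Worst case with constant Gaussian noise | at least $\exp(\Omega(n/\log^3 n))$ |
| I.i.d. Gaussian | $\mathrm{poly}(n)$ |
| Worst case with $Cn\log n$ extra Gaussian rows | $\mathrm{poly}(n)$ |

The degrees of our polynomials are very large, and we have not tried to reduce them.

**Technical Contributions.**

- **Many discoveries on a short path.** The principal keeps the agent indifferent among the actions seen so far, while their common payoff stays low. Unseen actions then overtake them. The known set grows by a constant factor whenever time does.
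- **An unobservable objective.** The principal wants to keep the agent's payoff low, but behavior reveals only payoff differences. We use the average of the known columns as a reference. For a fixed set of Gaussian columns, this average is independent of their differences.
- **Optimizing with actions still unseen.** In square games we do not guarantee that every action is found. However, remaining unseen forces a column into a decreasing set, whereas affecting the optimum forces it into an increasing set. A correlation inequality then shows that the unseen actions are harmless.

### 1.2 Related Work

Learning commitments from best-response queries was studied by Letchford et al. [11], Peng et al. [13] and Bacchiocchi et al. [2]. Exponentially many queries can be necessary [13]. Queries can be simulated efficiently against agents that adapt quickly [4, 8], and at exponential cost against general no-regret agents [4]. Theorem 4.2 combines a hidden best-response region, as in query lower bounds, with the slow-movement argument of [1, 4].

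From [1] we take the idea that nearby queries are cheap, and the idea of searching within the intersection of the boundaries already found. We use the second idea along the whole trajectory. Locating hyperplanes by bisection goes back to [11].

Other positive results give the principal additional resources: information about the agent's update rule [18], an accurate simulator [9], or payments [17]. Zhang et al. [17] choose payments that minimize the agent's payoff, and our Sweep procedure has a similar aim. We know of no earlier polynomial bound for random games against general mean-based agents without such resources. Strategizing with known utilities [5, 6] is a separate problem.

Our union bounds over sets of discovered actions are sample-compression arguments [12]. Our use of Gordon's inequality for random feasibility problems follows Stojnic [14].

## 2 Model

The principal has actions $[m]$ and mixed strategies $\Delta$. She knows her utility $U_1\in[0,1]^{m\times n}$. The agent has actions $[n]$, and its unknown matrix $U_2$ has columns $u_1,\dots,u_n$.

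**Repeated Games.** In round $t$ the principal chooses $x^{(t)}\in\Delta$ and the agent chooses an action. As in [1], the agent observes $x^{(t)}$. The principal observes the agent's action. We write $\bar x^{(t)}$ for her average strategy over the first $t$ rounds.

### 2.1 Principal's Benchmarks

Let $P_b=\{x\in\Delta:\langle u_b-u_c,x\rangle\ge0\text{ for all }c\}$ and
$$\mathrm{StackVal}=\max_b\max_{x\in P_b}U_1(x,b).$$
A strategy $x$ is *$\varepsilon$-Stackelberg* if, for some $b$, we have $x\in P_b$ and $U_1(x,b)\ge\mathrm{StackVal}-\varepsilon$. An $\varepsilon\delta$-Stackelberg strategy is in particular $(\varepsilon,\delta)$-locally optimal in the sense of [1].

Our algorithms return strategies at which $b$ beats every other action by $\varepsilon/N$. If learning succeeds by round $T_0$, repeating the output therefore earns expected average utility at least $\mathrm{StackVal}-2\varepsilon$ over every horizon beyond $T_0\cdot\mathrm{poly}(N/\varepsilon)$.

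### 2.2 Agent's algorithm

**Definition 2.1** ([1, 5]). The agent is *mean-based* with error $(\mu_t)$ if, in round $t$, each action that is more than $\mu_t$ worse than the best response to $\bar x^{(t-1)}$ is played with probability at most $\mu_t$.

Our upper bounds assume $\mu_t\le N^{C_0}t^{-c_0}$ for known constants $C_0,c_0>0$, on which the degrees of our polynomials depend. Fictitious Play is the case $\mu_t=0$. In our lower bounds it starts with action 1 and breaks ties toward the lowest index.

### 2.3 Geometric Notation

An action $b$ is a *$\xi$-best response* to $Y\in\mathbb R^m$ if $\langle u_b,Y\rangle\ge\max_c\langle u_c,Y\rangle-\xi$. For a set $S$ of $s$ rows, called a *block*, the nearly uniform strategies on $S$ are
$$Z(S,\theta)=\{z\in\Delta:\ z_a=0\text{ for }a\notin S,\ \ |sz_a-1|\le\theta\text{ for }a\in S\}.$$

We write $\|\cdot\|$ for the Euclidean norm, $\nu$ for standard Gaussian measure, and $\bar\Phi$ for the standard normal upper tail. Logarithms are natural. Throughout, $N$ is sufficiently large, and "with high probability" means with probability $1-o(1)$ as $N\to\infty$.

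### 2.4 Our Assumptions

We measure the agent's utility in units in which the noise has variance one, and set $B=4\sqrt{\log N}$. The agent may run its algorithm on any shift of $U_2$ multiplied by a factor of at least $1/N$. This covers rescaling $[-B,B]$ to $[0,1]$.

Below, the $w_b(a)$ are independent standard Gaussians, and the $\alpha_b(a)$ are fixed and unknown. We consider two models.

**Assumption 2.2 (Gaussian game).** For all $a,b$, we have $u_b(a)=w_b(a)+\alpha_b(a)$ with $\alpha_b(a)\in[0,1/\sigma]$. We put $d=\min(m,\lfloor\sigma^2\rfloor)$.

Up to scale, this is an arbitrary $[0,1]$ matrix perturbed with variance $\sigma^2$. A *random game* is the case $\sigma=\infty$, in which $d=m$.

**Assumption 2.3 (Semi-random game).** For $a\le d$, we have $u_b(a)=w_b(a)+\alpha_b(a)$ with $\alpha_b(a)\in[0,d^{-1/2}]$. All other entries are arbitrary fixed numbers in $[-B,B]$.

Conditionally on its last $m-d$ rows, a Gaussian game is with high probability a semi-random game. In both models the principal knows $d$, and we call the first $d$ rows *random*. We write
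$$d_0=\min(d,n),\qquad r=n/d_0 .$$

**Assumption 2.4 (Sizes).** $d_0\ge\log^{20}N$.

Call $U_2$ *regular* if its entries lie in $[-B,B]$ and the Gram matrix of its columns, restricted to the random rows, is entrywise within $d/100$ of $dI$. By standard tail bounds, $U_2$ is regular with high probability in either model under Assumption 2.4.

## 3 Algorithm

We describe the algorithm as an idealized *walk*, which Appendix A implements against the agent. Let $M\ge N/\varepsilon$ be an integer that bounds, in advance, the total mass the walk will add. Set
$$\xi=M^{-140},\qquad \tau=\xi/M^3,\qquad\gamma=\xi^3 .$$

The walk maintains a vector $X$, initially $0$, and a list $K$ of *known* actions.

- **Observations.** At the start and after each step, it observes the best response to $\mathbf 1+X+\gamma\zeta$, where $\zeta$ is a fresh uniform point of $[0,1]^m$. A new action is appended to $K$. The first two known actions $b_1,b_2$ are the *anchors*.
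- **Estimates.** Put $\hat u_{b_1}=0$. For each later known action $b$, the walk receives $\hat u_b$, the vector $(u_b-u_{b_1})/D$ rounded to a randomly shifted grid of mesh $\tau$. Here $D$ is the norm of $u_{b_2}-u_{b_1}$ on the random rows. For regular matrices, $\sqrt d\le D\le2\sqrt d$.
- **Steps.** A step replaces $X$ by $X+\tau z$, adding mass $\tau$. The strategy $z\in\Delta$ must be *admissible*: $\langle\hat u_b-\hat u_{b_i},z\rangle\le2\tau$ for every $b\in K$ and every anchor $b_i$ found so far.

Strategies are selected from the sets prescribed below by a fixed deterministic rule. If such a set is empty, the walk halts and fails.

> **Algorithm 1: Global Stackelberg Equilibrium**
> 1. Run GrowKnownSet, which finds $\Omega(d_0/\log(er))$ actions.
> 2. Run Sweep with $q=\log^{-8}N$, which finds most of the others.
> 3. Run Commit, which solves one linear program per known action.

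**Theorem 3.1 (Main theorem).** *Under Assumptions 2.2 and 2.4, for every fixed $U_1$ and $\varepsilon\in(0,1)$, Algorithm 1 finds an $\varepsilon$-Stackelberg strategy with high probability within*
$$(N/\varepsilon)^{O(1)}\cdot\exp\!\big(O(r\log^{13}(2r))\big)$$
*rounds. In random games, $r=\max(1,n/m)$.*

**Theorem 3.2 (Semi-random games).** *There is a constant $C$ with the following property. Under Assumptions 2.3 and 2.4, if $d\ge Cn\log n$, then within $(N/\varepsilon)^{O(1)}$ rounds the principal obtains, with high probability, vectors satisfying*
$$\|D\hat u_b-(u_b-u_{b_1})\|_\infty\le\varepsilon\quad\text{for all }b\in[n].$$
*From them she can compute an $\varepsilon$-Stackelberg strategy for every $U_1$, even one that depends on $U_2$. Without the condition $d\ge Cn\log n$, the same holds within $(N/\varepsilon)^{O(1)}\exp(O(r\log^{13}N))$ rounds.*

Extra actions cannot lower the Stackelberg value. So Theorem 3.2 secures the value of the original game, up to $\varepsilon$, whatever payoffs in $[0,1]$ the extra actions give the principal.

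Both theorems are proved in Appendix C. The following lemma converts mass into rounds.

**Lemma 3.3 (Implementing a walk).** *Let $U_2$ be regular and let Assumption 2.4 hold.*

*(a) Each anchor remains a $\xi$-best response to $\mathbf 1+X$. In particular,*
$$\langle u_b,X\rangle\le\langle u_{b_1},X\rangle+3Bm\qquad\text{for all }b\in[n].\tag{1}$$

*(b) The principal can reproduce the walk exactly, with high probability, in $M^{O(1)}$ rounds.*

We also use *restricted runs*. The run on $K'\subseteq[n]$ is the walk with the same parameters and coins, in the game that has only the columns $K'$. It is independent of the other columns. It coincides with the full run as long as the full run observes only actions in $K'$.

### 3.1 Analysis of GrowKnownSet

Let $\beta=10^{-4}$, let $C_1$ be a large constant, and put $\ell(k)=\sqrt{\log(en/k)}$. Define
$$k_1=1,\qquad k_{j+1}=k_j+\lfloor\beta k_j\rfloor+1,\qquad \ell_j=\ell(k_j).$$
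Let $s_j$ be the least power of 4 that is at least $C_1k_j\ell_j^2$. Let $J$ be the first index with $s_J>\beta^2d_0$, and put $k_*=k_J$.

The rule $\mathrm{Tie}(S)$ selects $z\in Z(S,\beta)$ with $|\langle\hat u_b,z\rangle|\le\tau$ for all currently known $b$. Such a $z$ is admissible.

> **GrowKnownSet.** For $j=1,\dots,J-1$: draw a uniformly random block $S_j\subseteq[d_0]$ of size $s_j$, and step according to $\mathrm{Tie}(S_j)$ until $|K|=k_{j+1}$. If the phase uses up mass $4^jN^2\sqrt{s_j}$ without reaching this size, halt and fail.

Since $J=O(\log n)$, these budgets sum to an integer $M_1=N^{O(1)}$.

**Proposition 3.4.** *Under Assumptions 2.3 and 2.4, GrowKnownSet succeeds with high probability. It ends with a set $K_*$ of $k_*$ actions, and $d_0/k_*=O(\log(er))$.*

The idea is that on a new block the known actions share a small payoff, because most of them were found before the block was drawn. It is very unlikely that all other columns stay below that payoff.

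### 3.2 Analysis of Sweep

Given $q\in[N^{-2},1/\log N]$, set
$$\Lambda=\lceil\log(r/q)\rceil,\quad\theta=\Lambda^{-3},\quad s=2\lceil\theta d_0/2\rceil,\quad L=\lceil2r\Lambda^{12}\rceil .$$
Fix blocks $S'_1,\dots,S'_L\subseteq[d_0]$ of size $s$ whose pairwise intersections have size at most $3\theta s$. Random blocks have this property except with probability $L^2e^{-\Omega(\theta s)}=o(1)$, so such blocks exist.

> **Sweep.** For $j=1,\dots,L$: add mass $N^2M_1\theta^{-j}$, using at each step an admissible $z\in Z(S'_j,\theta)$ that maximizes $\sum_{b\in K_*}\langle\hat u_b,z\rangle$.

This rule minimizes the anchors' payoff relative to the average over $K_*$.

**Proposition 3.5.** *Under Assumptions 2.3 and 2.4, the observations and coins of the walk determine a coordinatewise decreasing set $H\subseteq\mathbb R^d$ such that:*

1. *$\nu(H)\le q$ in every run, including restricted runs;*
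2. *with high probability, $w_b\in H$ for all $b\in[n]$.*

*The total mass is at most $N^{O(1)}\exp(r\Lambda^{13})$.*

An unseen action has no influence on $H$, yet its noise vector must lie in $H$. This is why few actions remain unseen.

### 3.3 Analysis of Commit

Let $R_b$ consist of the $p=\lceil\log^2N\rceil$ rows $a$ with the largest values of $U_1(a,b)$.

> **Commit.** For each $b\in K$, maximize $U_1(x,b)$ over $x\in\Delta$ subject to
> $$\sum_{a\in R_b}x_a\ge\frac1{5B},\qquad\langle\hat u_b-\hat u_c,x\rangle\ge\frac\varepsilon N\quad\text{for all }c\in K\setminus\{b\}.$$
> Return the best solution $(\hat x,\hat b)$.

With high probability the first constraint does not exclude the optimum. It forces $\|\hat x\|\ge\log^{-2}N$, and at such a strategy a fresh Gaussian column is a near-best response with probability only $O(\log^7N/n)$. Harris's inequality multiplies this probability by $q$ for an unseen column, which permits a union bound over all actions.

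## 4 Lower bound

In this section and the next, the agent uses Fictitious Play, and $U_1(a,b)$ is $1$ if $b=n$ and $0$ otherwise. The principal may be randomized and may know the distribution of the game.

**Theorem 4.1 (Random games).** *There is a constant $r_0$ with the following property. In a random game with $m\ge\log^2N$ and $r=n/m\ge r_0$, an algorithm that uses at most $(em)^{-1}\exp(r/\log^3r)$ rounds finds a $\frac12$-Stackelberg strategy with probability at most $\frac12$.*

When $n\gg m$, no strategy keeps all of the first $n-1$ payoffs low. Action $n$ must therefore cross a high threshold to be seen. Since cumulative play is monotone, it has only about $\log(mT)$ opportunities to do so.

**Theorem 4.2 (Worst case).** *For each $k\ge2$ there is a distribution over matrices $U_2\in[0,1]^{2k\times(k+1)}$ on which every $T$-round algorithm finds a $\frac12$-Stackelberg strategy with probability at most $(2+10\log T)e^{-k/8}$.*

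The proofs are in Appendices C.5 and C.6.

## 5 Smoothed analysis

Theorem 3.1 allows an adversarial base matrix, at the price of replacing $m$ by $\min(m,\sigma^2)$. This price is necessary.

**Theorem 5.1.** *Fix $\sigma_0>0$, and let $\sigma\ge\sigma_0$ and $m\ge\log^2N$. In Assumption 2.2, take $\alpha_n=0$ and $\alpha_b=\mathbf 1/\sigma$ for $b<n$. An algorithm that uses at most*
$$(em)^{-1}\exp\!\Big(\frac{n}{\sigma^2\log^3N}\Big)$$
*rounds finds a $\frac12$-Stackelberg strategy with probability $o(1)$.*

Thus, under Assumption 2.4, for $\sigma^2\le m$ and constant $\varepsilon\le\frac12$, the logarithm of the smoothed round complexity is $1+n/\sigma^2$ up to powers of $\log N$. In particular, constant noise does not make the global problem tractable.

## References

1. N. Ananthakrishnan, Y. Dagan, K. Yang. Learning local Stackelberg equilibria from repeated interactions with a learning agent. arXiv:2510.22471, 2025.
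2. F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, N. Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977, 2024.
3. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
4. W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? NeurIPS, 2023.
5. M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
6. Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.
7. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.
8. N. Haghtalab, C. Podimata, K. Yang. Calibrated Stackelberg games. NeurIPS, 2023.
9. T. Handina, T. Li, K. Panaganti, E. Mazumdar, A. Wierman. Leveraging machine-learned advice in strategic interactions with no-regret learners. AISTATS, 2026.
10. T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.
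11. J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. SAGT, 2009.
12. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
13. B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. AAAI, 2019.
14. M. Stojnic. Another look at the Gardner problem. Preprint, 2013.
15. C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
17. B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.
18. Y. Zhang, Y.-A. Ma, E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.

## A Querying through Average Strategies

We prove Lemma 3.3. A *query* at $Y$ returns the best response to $Y+\gamma\zeta$, with $\zeta$ fresh. The answer is a $\gamma'$-best response to $Y$, where $\gamma'=2Bm\gamma\le M^2\gamma$.

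### A.1 The anchors stay on top

Let $\Psi_i=\max_b\langle u_b-u_{b_i},\mathbf 1+X\rangle$. When $b_i$ is found, $\Psi_i\le\gamma'$. A step along $z$ that ends with answer $b$ increases $\Psi_i$ by at most $\tau\langle u_b-u_{b_i},z\rangle+\gamma'$.

If $b$ was already known, admissibility bounds this inner product by $4\tau D$. Otherwise it is at most $2B$, and this happens at most $n$ times. Hence
$$\Psi_i\le4\tau DM+2Bn\tau+(1+M/\tau)\gamma'\le\xi .$$
This proves part (a).

### A.2 Learning a new action locally

Write $|v|$ for the norm of $v$ on the random rows. Suppose that $b\ne c$ are both $\xi$-best responses to $Y=\mathbf 1+X$, and let $h=u_b-u_c$. Regularity gives $|h|\ge\sqrt d$, so $\|h\|_\infty\ge1$. We estimate $v_{bc}=h/|h|$.

A *trial* draws standard Gaussian vectors $g,g'$ supported on the random rows. It is abandoned if either has an entry of absolute value above $N$. With $e_0=0$, put
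$$p_a(\lambda)=Y+\xi\big((1-\lambda)g+\lambda g'+e_a\big),\qquad a=0,\dots,m .$$
For each $a$, check that the answers at $\lambda=0$ and $\lambda=1$ are $b$ and $c$. Then bisect until an interval of length at most $\gamma$ has answer $b$ at its left end $\lambda_a$ and $c$ at its right end. The trial is *accepted* if all checks pass and no third action appears.

**Accepted trials are accurate.** Let $\Gamma=\langle h,g-g'\rangle$. The function $\langle h,p_a(\lambda)\rangle$ varies by at most $\xi\gamma|\Gamma|\le\gamma'$ on the final interval. So $|\langle h,p_a(\lambda_a)\rangle|\le2\gamma'$. Subtracting the case $a=0$ gives
$$|h_a-(\lambda_a-\lambda_0)\Gamma|\le4\gamma'/\xi .$$
It follows that $|\Gamma|\ge\frac12$. The endpoint checks give $\xi\Gamma\ge-2\gamma'$, so $\Gamma>0$. Normalizing $(\lambda_a-\lambda_0)_{a\in[m]}$ therefore estimates $v_{bc}$ with entrywise error $O(B\gamma'/(\xi\sqrt d))$.

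**Trials are accepted often enough.** Put $A=\sqrt{d\log N}$. Say that $g$ *lifts* $b$ if $\|g\|_\infty\le N$, $\langle u_b,g\rangle\ge10A$, and $|\langle u_{b'},g\rangle|\le3A$ for all $b'\ne b$.

With probability at least $N^{-61}$, the component of $g$ along the restriction of $u_b$ to the random rows lies in $[11,12]\sqrt{\log N}$. By regularity, that component contributes at least $10A$ to $b$, and at most $A$ in absolute value to every other action. With probability $1-o(1)$, the orthogonal component contributes at most $2A$ in absolute value to every action, and the bound on entries holds. So $g$ lifts $b$ with probability at least $N^{-62}$.

Suppose that $g$ lifts $b$ and $g'$ lifts $c$. Then the endpoint checks pass. On every segment, the average payoff of $b$ and $c$ exceeds that of any third action by at least $\xi(3.5A-3A-2B-1)>\gamma'$. So the trial is accepted. Among $N^{125}$ trials, one is accepted except with probability $e^{-N}$.

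**Recovering the scale.** By part (a), a newly found action $b$ and the anchors are all $\xi$-best responses. For $b=b_2$, the required vector is $v_{b_2b_1}$. For later $b$, we have $(u_b-u_{b_1})/D=y\,v_{bb_1}$, where
$$y\,v_{bb_1}-y'\,v_{bb_2}=v_{b_2b_1}.$$
On the random rows, $v_{bb_1}$ and $v_{bb_2}$ are unit vectors with inner product in $[0.4,0.6]$. Taking inner products with them gives a well-conditioned $2\times2$ system for $(y,y')$. We thus obtain $(u_b-u_{b_1})/D$ with entrywise error $O(B\gamma'/\xi)\le M^3\xi^2$.

Over all triples $(b,b_1,b_2)$, the probability that some true coordinate lies this close to a rounding threshold is at most $2n^3mM^3\xi^2/\tau=o(1)$. So with high probability, rounding the estimates yields exactly the vectors $\hat u_b$. Any other actions seen during the trials are ignored.

These procedures use at most $M^{130}$ queries in total. Each lies within $\ell_\infty$-distance $M^{-138}$ of the current $\mathbf 1+X$.

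### A.3 From queries to rounds

Let $Y_1,\dots,Y_Q$ be all the perturbed query points, in order, and let $y_i=Y_i/\|Y_i\|_1$. We have $Q\le2M/\tau$ and $1\le\|Y_i\|_1\le3M$.

Since $\|u_b-u_c\|_\infty\ge1$, the perturbation makes the best response at $Y_i$ win by at least $\gamma^2$, except with probability $n^2\gamma$. Choose $t_1=M^{O(1)}$ so that $\mu_t<\gamma^2/(3MN)$ for all $t\ge t_1$. If the average at such a time is $y_i$, the agent's next action answers the query correctly except with probability $n\gamma^2$. Summed over all queries, both error probabilities are $o(1)$.

The principal first plays $y_1$ for $t_1$ rounds. When the average at time $t_i$ is $y_i$, she plays $y_i$ once more and observes the answer. She then sets
$$\rho_i=\max_a\frac{y_{i,a}}{y_{i+1,a}}\ge1,\qquad t_{i+1}=\lceil\rho_i(t_i+1)\rceil .$$
The vector $t_{i+1}y_{i+1}-(t_i+1)y_i$ is nonnegative. Spreading it evenly over the intervening rounds brings the average to $y_{i+1}$. Hence $t_Q\le(t_1+2Q)\prod_i\rho_i$.

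The vector $\mathbf 1+X$ is nondecreasing and has entries at least 1. The $\ell_\infty$-deviations of the $Y_i$ from it are each $o(1)$ and sum to at most 1. Therefore
$$\prod_i\rho_i=\frac{\|Y_Q\|_1}{\|Y_1\|_1}\prod_i\max_a\frac{Y_{i,a}}{Y_{i+1,a}}\le3Me^3 .$$
So $t_Q=M^{O(1)}$, which proves part (b). ∎

## B Supplementary materials on Gaussian matrices

We use the following published results.

- **Gordon** ([7]; this form is [15, Theorem II.1(i)]). Let $G,g,h$ have independent standard Gaussian entries. Let $x,y$ range over compact sets, and let $\psi$ be continuous. Then
$$\Pr\Big[\min_x\max_y\ y^{\mathsf T}Gx+\psi(x,y)<0\Big]\le2\Pr\Big[\min_x\max_y\ \|x\|\langle g,y\rangle+\|y\|\langle h,x\rangle+\psi(x,y)\le0\Big].$$
- **Slepian** [16]. If centered Gaussian vectors $V,V'$ have equal variances and $\mathbb EV_iV_j\le\mathbb EV'_iV'_j$ for all $i,j$, then $\Pr[\max_iV_i\le t]\le\Pr[\max_iV'_i\le t]$.
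- **Sudakov–Fernique** [16]. If centered Gaussian vectors satisfy $\mathbb E(V_i-V_j)^2\le\mathbb E(V'_i-V'_j)^2$ for all $i,j$, then $\mathbb E\max_iV_i\le\mathbb E\max_iV'_i$.
- **Concentration** [3]. A $c$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2c^2)}$.
- **Harris** [3, 10]. If $H$ is coordinatewise decreasing and $E$ is coordinatewise increasing, then $\nu(H\cap E)\le\nu(H)\nu(E)$.

We also use $\bar\Phi(t)=\Theta(e^{-t^2/2}/(1+t))$ for $t\ge0$.

**Lemma B.1 (Feasibility).** *Fix a block $S$ of random rows of even size $s$, a set $K$ of actions, a compact convex set $\mathcal C\subseteq\mathbb R^K$, and $\theta\in(0,1]$. Suppose that, for a standard Gaussian $g$,*
$$\mathbb E\,\mathrm{dist}\big(\sqrt{1+\theta^2}\,g+\alpha,\ \mathcal C\big)^2\le\theta^2s/16\qquad\text{for all }\alpha\in[0,\sqrt{s/d}]^K.$$
*Then, except with probability $4e^{-\Omega(\theta^2s)}$, some $z\in Z(S,\theta)$ has $(\sqrt s\langle u_b,z\rangle)_{b\in K}\in\mathcal C$.*

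*Proof.* Write $z=(\mathbf 1_S+\theta v)/s$, where $v\in[-1,1]^S$ and $v\perp\mathbf 1_S$. Jointly in $v$, the payoff vector is distributed as
$$g+\theta G^{\mathsf T}v/\sqrt s+\alpha(v).$$
Here $g$ and $G$ are independent and standard Gaussian, and $\alpha(v)\in[0,\sqrt{s/d}]^K$ is affine in $v$. If the set of these vectors misses $\mathcal C$, strict separation gives
$$\min_{\|y\|=1}\max_v\Big[\tfrac\theta{\sqrt s}v^{\mathsf T}Gy+\langle y,g+\alpha(v)\rangle-\min_{c\in\mathcal C}\langle y,c\rangle\Big]<0 .$$

Conditionally on $g$, Gordon's inequality replaces $v^{\mathsf T}Gy$ by $\langle h,v\rangle+\|v\|\langle g',y\rangle$. Pair up the rows of $S$. In each pair, let $v$ be $+1$ where $h$ is larger and $-1$ on the other row. Then $\|v\|=\sqrt s$. Also $\langle h,v\rangle$ has mean $s/\sqrt\pi$, and it is at least $s/2$ except with probability $e^{-\Omega(s)}$. In that case the new min-max is at least
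$$\theta\sqrt s/2-\mathrm{dist}(g+\theta g'+\alpha(v),\mathcal C).$$
Given $h$, the distance has mean at most $\theta\sqrt s/4$. By concentration, the expression is positive except with probability $e^{-\theta^2s/64}$. ∎

Write $\bar w_K$ and $\bar u_K$ for averages over $b\in K$.

**Lemma B.2 (Uniform bounds on a block).** *Fix the coins and a block $S$ of $s$ random rows. With probability $1-O(1/n)$, the following hold for every nonempty $K\subseteq[n]$, where $k=|K|$.*

1. *If $s$ is even and $s\ge C_1k\ell(k)^2/2$, then some $z\in Z(S,\beta)$ has $\langle u_b,z\rangle=0$ for all $b\in K$. In particular, $\mathrm{Tie}(S)$ is feasible with known set $K$.*
2. *For every choice of anchors in $K$, the strategy $z$ selected by $\mathrm{Tie}(S)$, if there is one, satisfies $\sqrt s\langle\bar w_K,z-\mathbf 1_S/s\rangle\le3\beta\ell(k)$.*
3. *$\langle\bar w_K,\mathbf 1_S\rangle\le2\ell(k)\sqrt s$.*
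4. *The restriction of $\bar w_K$ to $S$ has norm at most $\sqrt{s/k}+2\ell(k)$.*

*Proof.* There are at most $e^{k\ell(k)^2}$ sets of size $k$, and $\sum_ke^{-k\ell(k)^2}=O(1/n)$. So it suffices to bound each failure probability for a fixed $K$ by $4e^{-2k\ell(k)^2}$.

For item 1, apply Lemma B.1 with $\mathcal C=\{0\}$. The expected squared distance is at most $3k$, and $C_1$ is large. Items 3 and 4 follow from concentration, since $\bar w_K\sim\mathcal N(0,I/k)$.

For item 2, fix the anchors. The strategy $z$ is then a function of the differences between columns in $K$, and these are independent of $\bar w_K$. Since $\sqrt s\|z-\mathbf 1_S/s\|\le\beta$, the failure probability is at most $e^{-4.5k\ell(k)^2}$. There are at most $k^2\le e^{2k}$ choices of anchors. ∎

**Lemma B.3 (The best payoff is high).** *Let $w_1,\dots,w_{n-1}$ be independent standard Gaussians in $\mathbb R^m$. Let the positive integer $k$ and $\lambda\ge0$ satisfy $\bar\Phi(\lambda)=2k/(n-1)$. Except with probability $O(e^{-k/4}+N^{-3}+e^{-m/2})$, every $x\in\Delta$ satisfies*
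$$\max_{b<n}\langle w_b,x\rangle\ge\lambda\|x\|-k^{-1/2}\min\big\{3\sqrt{\log N},\ 2\sqrt m\,\|x\|\big\}.$$

*Proof.* The maximum is at least $\max_y\sum_by_b\langle w_b,x\rangle$, where $y$ ranges over the uniform distributions on $k$ actions. Apply Gordon's inequality with $\psi$ equal to minus the right-hand side. The comparison process is $\|x\|\langle g,y\rangle+k^{-1/2}\langle h,x\rangle+\psi$.

Its min-max is positive whenever at least $k$ entries of $g$ exceed $\lambda$, $\|h\|_\infty\le3\sqrt{\log N}$, and $\|h\|\le2\sqrt m$. Chernoff and Gaussian tail bounds finish the proof. ∎

**Lemma B.4 (Every action can be induced).** *Fix an action $b$ and $p=\lceil\log^2N\rceil$ rows whose entries are standard Gaussians plus fixed shifts in $[0,0.1]$. With probability $1-o(1/n)$, some $z_b\in\Delta$ supported on these rows has $\langle u_b-u_c,z_b\rangle\ge\frac12$ for all $c\ne b$.*

*Proof.* Let $z_b$ be uniform on those rows where $w_b(a)>0$. Except with probability $O(ne^{-\Omega(p)})$, there are at least $p/3$ such rows, $\langle w_b,z_b\rangle\ge0.7$, and $\langle w_c,z_b\rangle\le0.1$ for all $c\ne b$. Here we used $\sqrt{2/\pi}>0.7$. ∎

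## C Full proofs of results

### C.1 Proof of Proposition 3.4

We have $(1+\beta)k_j\le k_{j+1}\le2k_j$, and hence $\ell_j\le\sqrt2\,\ell_{j+1}$. Assumption 2.4 gives $J\ge2$. The definition of $J$ then gives
$$\frac{\beta^2d_0}{4C_1}\le k_*\ell(k_*)^2\le\frac{2\beta^2d_0}{C_1}.\tag{2}$$
With $x=n/k_*$, the first inequality says that $x=O(r\log(ex))$. Thus $x=O(r^2)$, and $d_0/k_*=O(\log(ex))=O(\log(er))$.

With high probability, $U_2$ is regular and Lemma B.2 holds for $[d_0]$ and for all $O(\log n)$ blocks $S_j$. In phase $j$ we have $|K|\le2k_j$, so item 1 shows that Tie is always feasible.

**The known actions earn little.** Let $K_j$ be the known set at the start of phase $j$, and put $F_j=\langle\bar w_{K_j},\mathbf 1_{S_j}\rangle/\sqrt{s_j}$. Condition on the past and on a matrix for which items 3 and 4 hold on $[d_0]$. The block $S_j$ is still uniform. So $F_j$ has mean at most $2\ell_j\sqrt{s_j/d_0}\le2\beta\ell_j$, and variance at most
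$$\big(\sqrt{d_0/k_j}+2\ell_j\big)^2/d_0\le9/k_j .$$
By Chebyshev's inequality, $F_j\le3\beta\ell_j$ for all $j$, except with probability $O(\sum_j1/(k_j\ell_j^2))$. Splitting this sum at $k_j=\sqrt n$ shows that it is $O(1/\log n)$.

Whenever a step is chosen in phase $j$, we have $K=K_j\cup K'$ with $k'=|K'|\le\beta k_j$. The function $k\ell(k)$ is increasing, and $\ell(\beta k)^2\le\ell(k)^2/\beta$. By item 3, the contribution of $K'$ to $\langle\bar w_K,\mathbf 1_{S_j}\rangle/\sqrt{s_j}$ is therefore at most $2k'\ell(k')/k_j\le2\sqrt\beta\,\ell_j$.

The rule Tie ensures that $\langle u_{b_1},z\rangle\le\langle\bar u_K,z\rangle+2\tau D$. Adding the contributions of the shifts $\alpha$, of item 2, of $K_j$ and of $K'$ gives
$$\sqrt{s_j}\langle u_{b_1},z\rangle\le(\beta+3\beta+3\beta+2\sqrt\beta)\ell_j+o(1)\le0.03\,\ell_j .\tag{3}$$

**Failure is unlikely.** Suppose that phase $j$ exhausts its budget with known set $K$ of size $k$. Then $\|X\|\ge4^jN^2$. On the random rows $w_b\le u_b$, so (1) and (3) give, for every $b$,
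$$\langle w_b,X\rangle\le3Bm+0.03N^2\sum_{i\le j}4^i\ell_i\le0.1\,\ell_j\|X\|\le\tfrac12\ell(k)\|X\|.\tag{4}$$

Moreover, $X$ equals the final state $X_K$ of the run on $K$. For a fixed $K$, this state is independent of the other columns. The probability that $X_K\ne0$ and all other columns satisfy the final bound in (4) at $X_K$ is at most
$$\exp\!\big(-\tfrac n2\bar\Phi(\ell(k)/2)\big)\le\exp\!\big(-\Omega(n(k/n)^{1/4})\big)\le e^{-2k\ell(k)^2}.$$
The last inequality holds because (2) gives $k/n\le2\beta^2/C_1$, and $C_1$ is large. A union bound over $K$ gives $O(1/n)$. ∎

### C.2 Proof of Proposition 3.5

Note that $\Lambda\to\infty$ and $\Lambda=O(\log N)$. Set $\kappa=\sqrt{2\log(r\Lambda^{10})}\le2\sqrt\Lambda$. Let $X_j$ be the state after phase $j$ of Sweep, and define
$$H=\{w\in\mathbb R^d:\ \langle w,X_j\rangle\le(\kappa+1/\Lambda)\|X_j\|\text{ for all }j\le L\}.$$
If the walk fails, put $H=\emptyset$. The set $H$ is decreasing because $X_j\ge0$. The total mass is at most $3N^2M_1\theta^{-L}\le N^{O(1)}\exp(r\Lambda^{13})$.

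**The set $H$ is small.** Put $\omega_j=N^2M_1\theta^{-j}/\sqrt s$. By the choice of masses and the definition of $Z(S'_j,\theta)$, every completed run satisfies
$$\|X_j\|\ge\omega_j,\qquad\big\|X_j/\omega_j-\mathbf 1_{S'_j}/\sqrt s\big\|=O(\theta).$$
So the vectors $X_j/\|X_j\|$ have pairwise inner products at most some $\rho=O(\theta)$.

Apply Slepian's inequality, comparing with $\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_j$ for independent standard normals $g_0,\dots,g_L$. Splitting on the event $g_0<-2\sqrt\Lambda$ gives
$$\nu(H)\le e^{-2\Lambda}+\big(1-\bar\Phi(\kappa+O(1/\Lambda))\big)^L\le e^{-2\Lambda}+e^{-L/(r\Lambda^{11})}\le q .$$

**Low-payoff strategies exist.** For a block $S'_j$ and actions $b\ne c$, apply Lemma B.1 with $K=[n]$ and
$$\mathcal C=\{y\in[-N,\kappa]^n:\ y_b=y_c=\kappa\}.$$
The shifts are at most $\sqrt{s/d}=O(\Lambda^{-3/2})$, and $\mathbb E(g-t)_+^2\le e^{-t^2/2}$ for a standard normal $g$ and $t\ge0$. So the expected squared distance is
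$$O(\kappa^2+ne^{-\kappa^2/2})=O(\Lambda+d_0\Lambda^{-10}).$$
This is $o(\theta^2s)$, since $\theta^2s\ge d_0\Lambda^{-9}$.

By Assumption 2.4, a union bound over all $n^2L$ cases is possible. So with high probability, each $Z(S'_j,\theta)$ contains a strategy $z^*$ at which both anchors are best responses, with payoff $\kappa/\sqrt s$. This $z^*$ is admissible whatever the known set is.

**Sweep does almost as well.** Let $z$ be a strategy chosen in phase $j$. Comparing its objective value with that of $z^*$ gives
$$\langle u_{b_1},z\rangle\le\kappa/\sqrt s+\langle\bar u_{K_*},z-z^*\rangle+2\tau D .$$
By item 4 of Lemma B.2 and (2), the norm of $\bar u_{K_*}$ on $[d_0]$ is at most $1+3\sqrt{d_0/k_*}=O(\sqrt\Lambda)$. Also $\|z-z^*\|\le2\theta/\sqrt s$. Hence $\sqrt s\langle u_{b_1},z\rangle\le\kappa+O(\theta\sqrt\Lambda)$.

By (1), every action $b$ now satisfies
$$\langle w_b,X_j\rangle\le3Bm+BM_1+\big(\kappa+O(\theta\sqrt\Lambda)\big)\sum_{i\le j}\omega_i\le(\kappa+1/\Lambda)\,\omega_j .$$
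Thus $w_b\in H$. ∎

### C.3 Proof of Theorem 3.1

Regard $H$ as a decreasing subset of $\mathbb R^m$. With high probability, $U_2$ is regular, every $w_b$ lies in $H$, and Lemma B.4 provides a strategy $z_b$ on $R_b$ for each $b$. Let $K$ be the final known set.

Let $E_b\subseteq\mathbb R^m$ be any increasing set determined by the coins and the columns other than $b$. If $b\notin K$, then $H$ equals the set produced by the run on $[n]\setminus\{b\}$. Conditioning on the coins and the other columns, and applying Harris's inequality to that set, gives
$$\Pr[b\notin K,\ w_b\in H\cap E_b]\le q\Pr[w_b\in E_b].\tag{5}$$

**The optimal action is known.** Let $b^*$ be the least action attaining StackVal. Increasing $w_b$ enlarges $P_b$ and shrinks all other polytopes. So the event $b^*=b$ is increasing in $w_b$. Summing (5) over these disjoint events gives $\Pr[b^*\notin K]\le q+o(1)$.

**Its program has high value.** Write $b=b^*$. Let $x$ be optimal in $P_b$, and let $t$ be its mass on $R_b$. If $t<1/(5B)$, replace the part of $x$ outside $R_b$ by $(1-t)z_b$. By the choice of $R_b$, this does not lower $U_1(x,b)$. Every margin of $b$ is now at least $(1-t)/2-2Bt\ge0$. So we may assume that $t\ge1/(5B)$.

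The strategy $(1-\varepsilon)x+\varepsilon z_b$ has estimated margins at least $\varepsilon/(2D)-2\tau\ge\varepsilon/N$. It is therefore feasible in Commit, and
$$U_1(\hat x,\hat b)\ge\mathrm{StackVal}-\varepsilon .$$
At $\hat x$, the action $\hat b$ beats every other known action by at least $D(\varepsilon/N-2\tau)\ge\varepsilon/N$.

**No unseen action interferes.** Let $k=\lceil\log^7N\rceil$, and define $\lambda\le\sqrt{2\log N}$ by $\bar\Phi(\lambda)=2k/(n-1)$. By Lemma B.3, with high probability,
$$\max_{c\ne b}\langle w_c,x\rangle\ge\lambda\|x\|-3\log^{-3}N\qquad\text{for all }b\text{ and all }x\in\Delta.\tag{6}$$

Let $x^{b}$ be the output of the run on $[n]\setminus\{b\}$, and put
$$E_b=\{w:\ \langle w,x^b\rangle\ge\lambda\|x^b\|-4\log^{-3}N\}.$$
If that run has no output, put $E_b=\emptyset$. This set is increasing. The first constraint of Commit gives $\|x^b\|\ge1/(5B\sqrt p)\ge\log^{-2}N$. Hence
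$$\nu(E_b)\le\bar\Phi(\lambda-4/\log N)=O(k/n).$$

Suppose that some $b\notin K$ is an $(\varepsilon/N)$-best response to $\hat x$. Then $\hat x=x^b$. Since $1/\sigma+\varepsilon/N\le\log^{-3}N$, inequality (6) implies $w_b\in E_b$. By (5), the probability that such an action exists is $O(qk)+o(1)=o(1)$.

When no such action exists, the best response to $\hat x$ is known. It is therefore $\hat b$, and it beats every other action by at least $\varepsilon/N$.

**Number of rounds.** We have $\Lambda=O(\log(r\log N))$. If $r\ge\sqrt{\log N}$, then $\Lambda=O(\log r)$. Otherwise $r\Lambda^{13}=O(\log N)$. Proposition 3.5 and Lemma 3.3 give the stated bound. ∎

### C.4 Proof of Theorem 3.2

It suffices to make every action known. The estimates then have error at most $D\tau\le\varepsilon$. Lemma B.4, applied to the first $p$ random rows, gives strategies $z_b$ that do not depend on $U_1$. As in Appendix C.3, Commit without its first constraint then returns an $\varepsilon$-Stackelberg strategy for every $U_1$.

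Suppose that the walk determines a set $H$ as in Proposition 3.5, with $\nu(H)\le n^{-2}$. The argument for (5), with $E_b=\mathbb R^d$, gives $\Pr[K\ne[n]]\le1/n+o(1)$. Sweep with $q=N^{-2}$ provides such a set, which proves the last sentence of the theorem.

When $d\ge Cn\log n$, we replace Sweep by a cheaper procedure. Here $r=1$, so $k_*=\Omega(n)$. Let $s$ be the least power of 4 that is at least $C_1n$. Choose $L=\lceil C_2\log n\rceil$ *disjoint* blocks of $s$ random rows. After GrowKnownSet, in phase $j$ use Tie on the $j$-th block for mass $4^jN^2M_1\sqrt s$. The total mass is $N^{O(1)}$.

With high probability, Lemma B.2 holds for all these blocks. Item 1 shows that Tie is feasible. Since $\ell(|K|)=O(1)$, items 2 and 3 give $\sqrt s\langle u_{b_1},z\rangle=O(1)$ at every step.

Let $\bar z_i$ be the average strategy of phase $i$, and define
$$V_j(w)=\sum_{i\le j}4^{i-j}\sqrt s\,\langle w,\bar z_i\rangle .$$
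By (1), we have $V_j(w_b)\le\kappa_1$ for all $j$ and $b$, where the constant $\kappa_1$ does not depend on $C_2$. Let $H=\{w:V_j(w)\le\kappa_1\text{ for all }j\le L\}$, or $H=\emptyset$ if the walk fails.

For a fresh Gaussian $w$, we have $V_j=V_{j-1}/4+g_j$ with $V_0=0$. The $g_j$ are independent centered Gaussians with variances in $[1,2]$. Except with probability $e^{-\Omega(L)}$,
$$\sum_j|V_j|\le\tfrac43\sum_j|g_j|\le4L .$$
In that case at least $L/2$ indices $j$ have $|V_{j-1}|\le8$. Given any past with $|V_{j-1}|\le8$, the event $V_j>\kappa_1$ has probability at least $\bar\Phi(\kappa_1+2)$. Hence, for large $C_2$,
$$\nu(H)\le e^{-\Omega(L)}+\big(1-\bar\Phi(\kappa_1+2)\big)^{L/2}\le n^{-2}.\qquad∎$$

### C.5 Proofs of Theorems 4.1 and 5.1

**Lemma C.1.** *Let $X_1,\dots,X_T$ be the partial sums of a fixed sequence of strategies. For a standard Gaussian $w$ and $\lambda\ge2$,*
$$\Pr\big[\exists t:\ \langle w,X_t\rangle\ge\lambda\|X_t\|\big]=O\big(\lambda^2e^{-\lambda^2/2}\log(emT)\big).$$

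*Proof.* The values $\|X_t\|^2$ increase and lie in $[1/m,T^2]$. Split time into $O(\lambda^2\log(emT))$ intervals, on each of which they grow by a factor of at most $1+\lambda^{-2}$. Consider one interval, rescaled so that its first vector has norm 1.

For $t<t'$, nonnegativity gives $\langle X_t,X_{t'}-X_t\rangle\ge0$. Therefore
$$\|X_{t'}-X_t\|^2\le\|X_{t'}\|^2-\|X_t\|^2 .$$
Apply Sudakov–Fernique, comparing with Brownian motion at the times $\|X_t\|^2-1\le\lambda^{-2}$. This gives $\mathbb E\max_t\langle w,X_t\rangle\le1/\lambda$. By concentration, the maximum reaches $\lambda$ with probability at most
$$\exp\Big(-\frac{(\lambda-1/\lambda)^2}{2(1+\lambda^{-2})}\Big)\le e^{3/2-\lambda^2/2}.$$
Summing over the intervals proves the lemma. ∎

In both theorems, $u_n=w_n$. Suppose that, for some $\lambda\ge2$,
$$\max_{b<n}\langle u_b,x\rangle\ge\lambda\|x\|\qquad\text{for all }x\in\Delta.\tag{7}$$
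Run the principal's algorithm on the game without action $n$. Its strategies and its output are independent of $w_n$. The true interaction is identical unless $\langle w_n,X_t\rangle\ge\lambda\|X_t\|$ for some $t$. The output of the restricted run lies in $P_n$ with probability at most $\bar\Phi(\lambda)$. So the true output lies in $P_n$ with probability
$$O\big(\lambda^2e^{-\lambda^2/2}\log(emT)\big).\tag{8}$$
If $P_n\ne\emptyset$, then $\mathrm{StackVal}=1$, and only outputs in $P_n$ are $\frac12$-Stackelberg.

**Proof of Theorem 4.1.** By Lemma B.4, $P_n\ne\emptyset$ with high probability. Take $k=\lceil8m\log r\rceil$, and define $\lambda_0$ by $\bar\Phi(\lambda_0)=2k/(n-1)=\Theta(\log r/r)$. Then $\lambda_0\le\sqrt{2\log r}$, so $2\sqrt{m/k}\le1/\lambda_0$.

With high probability, Lemma B.3 gives (7) with $\lambda=\lambda_0-1/\lambda_0$. The quantity (8) is then
$$O\Big(\frac{\log^{5/2}r}{r}\log(emT)\Big)=O(\log^{-1/2}r).$$
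This is below $\frac14$ when $r_0$ is large. ∎

**Proof of Theorem 5.1.** We may assume $n\ge\sigma^2\log^3N$, since otherwise the bound allows no rounds. With high probability, $\Omega(m)$ rows have $w_n(a)>1+1/\sigma_0$, and every other noise column averages at most $\frac12$ on those rows. Hence $P_n\ne\emptyset$.

Take $k=\lceil9\sigma^2\log N\rceil$ and $\bar\Phi(\lambda)=2k/(n-1)$. The loss in Lemma B.3 is at most $1/\sigma$, which the shifts cancel. So (7) holds with high probability, and (8) is
$$O\Big(\frac{\sigma^2\log^{5/2}N}{n}\log(emT)\Big)=o(1).\qquad∎$$

### C.6 Proof of Theorem 4.2

Index the rows by $(i,\pm)$ for $i\in[k]$. By the Gilbert–Varshamov bound, there is a set $\mathcal V\subseteq\{+,-\}^k$ of size at least $e^{k/8}$ with pairwise Hamming distances at least $k/4$. Write $x(v)=\sum_ix_{i,v_i}$, and draw $v\in\mathcal V$ uniformly.

Action $i\le k$ gives the agent $x_{i,+}+x_{i,-}$. Action $n=k+1$ gives it $\frac{10}{9k}x(v)$. Let $P^v$ be the polytope of action $n$. It contains the uniform strategy on the rows $(i,v_i)$, so $\mathrm{StackVal}=1$.

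Let $x\in P^v$ and put $\pi=k\max_i(x_{i,+}+x_{i,-})\ge1$. Then $x(v)\ge0.9\pi$. For any other $v'\in\mathcal V$, the distance condition gives $x(v)+x(v')\le1.75\pi$. Hence $x(v)-x(v')\ge1/20$. In particular, the sets $P^v$ are disjoint.

Suppose that $\bar x^{(t)}\in P^v$ and $\bar x^{(t')}\in P^{v'}$, where $t<t'$ and $v\ne v'$. Each round changes the cumulative value of $x(v)-x(v')$ by at most 1. So $t/20-(t'-t)\le-t'/20$, which means $t'\ge\frac{21}{19}t$. A trajectory of $T$ rounds therefore meets at most $1+10\log T$ of these sets.

Now run the algorithm without action $n$. This run is independent of $v$, and its trajectory and output together meet at most $2+10\log T$ of the sets $P^v$. For every other $v$, the true interaction is identical and the algorithm fails. ∎
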